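# On almost sure annealing to the global minimum in chains with inverse-square coupling

Claude

*Autonomous unpublished manuscript*

## 1. *Introduction*

In [6], building on joint work with Williams [7], Chan studied diffusions $dY_t=-F\,dt+\epsilon^T(t)\,dW_t$ in $\mathbb R^n$ whose drift pulls towards the origin and whose noise fades. He proved that $Y_t\to0$ almost surely exactly when

$$I(c):=\int_0^\infty\exp\{-c\|\epsilon(u)\|^{-2}\}\,du<\infty\quad\text{for all }c>0,\tag{1·1}$$

or equivalently $\|\epsilon(t)\|^2\log t\to0$. He also drew attention to what this means for a potential with several wells. A schedule satisfying (1·1) may freeze the process in any well, while a schedule violating it lets the paths settle in none. Thus one cannot have both convergence of the paths and certainty of finding the global minimum.

We show that this conflict disappears when infinitely many copies of the process are joined by strong linear springs obeying an inverse-square law. For a confining potential with a unique global minimum, (1·1) then becomes necessary and sufficient for almost sure convergence to the *global* minimum. The cooling may be arbitrarily fast.

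Let $U:\mathbb R^n\to\mathbb R$ have a globally Lipschitz gradient and satisfy:

(i) $U(0)=0$, and $U(y)>0$ for $y\ne0$;

(ii) for some $r>0$, $\;y\cdot\nabla U(y)>0$ whenever $0<|y|\le r$;

(iii) for some $\lambda>0$ and $K_0>r$, $\;y\cdot\nabla U(y)\ge\lambda|y|^2$ whenever $|y|\ge K_0$.

Placing the global minimum at the origin is only a normalization. Condition (ii) is a weak local form of the hypothesis of [6], and allows the minimum to be degenerate. Between the radii $r$ and $K_0$ there may be any number of other wells, of any depth.

By a *schedule* we mean a continuous family $\epsilon(t)$ of $d\times n$ matrices of rank $n$ such that $\|\epsilon(t)\|\downarrow0$. For $\kappa>0$ consider

$$dY^i_t=-\nabla U(Y^i_t)\,dt-\kappa\sum_{j\ne i}\frac{Y^i_t-Y^j_t}{(i-j)^2}\,dt+\epsilon^T(t)\,dW^i_t\qquad(i\in\mathbb Z),\tag{1·2}$$

started from a deterministic state with $\sup_i|Y^i_0|\le K_1<\infty$. In the *infinite chain* the $W^i$ are independent $d$-dimensional Brownian motions. In the *ring of size $N$* the initial state and the $W^i$ are $N$-periodic in $i$, and $W^1,\dots,W^N$ are independent. The ring is an ordinary annealing diffusion in $\mathbb R^{nN}$, for the energy $\sum U(Y^i)$ plus a convex quadratic form. Notice that the springs make no use of $U$, and that no values of $U$ are ever compared.

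The constants $C,c>0$ in the theorems may depend on $U,\kappa,\epsilon,K_1$ and $\rho$, but not on $i$, $t$ or $N$.

**THEOREM 1.** *Assume* (i)–(iii). *There is $\kappa_0$, depending only on $U$, such that for $\kappa\ge\kappa_0$, every schedule and every bounded initial state, the infinite chain has the following properties.*

(a) *$Y^i_t\to0$ in probability. More precisely, for each $\rho>0$,*

$$\mathbb P\Big(\sup_{t\le s\le t+1}|Y^i_s|>\rho\Big)\le Ce^{-ct}+C\exp\{-c\|\epsilon(t/2)\|^{-2}\}.\tag{1·3}$$

(b) *$Y^i_t\to0$ almost surely if and only if* (1·1) *holds. If* (1·1) *fails, then almost surely none of the $Y^i$ converges.*

In finite dimensions the chance of freezing in a wrong well cannot be removed altogether, but it becomes very small.

**THEOREM 2.** *Assume* (i)–(iii), *$\kappa\ge\kappa_0$ and* (1·1). *On the ring of size $N$,*

$$\mathbb P(Y^i_t\to0\text{ for all }i)\ge1-Ce^{-cN}-CN\int_{cN}^\infty\exp\{-c\|\epsilon(u)\|^{-2}\}\,du.$$

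The probability of failure therefore decays faster than any power of $N$, and exponentially if $\|\epsilon(t)\|^2=O(1/t)$.

Both theorems rest on a deterministic fact: a long enough droplet of the global minimum invades any bounded surroundings.

**THEOREM 3.** *Assume* (i)–(iii) *and $\kappa\ge\kappa_0$. For each $K_1$ there is $\ell_0$ with the following property. If $u(t)$ solves* (1·2) *with the noise removed, $\sup_i|u_i(0)|\le K_1$, and $|u_i(0)|\le r$ at $\ell_0$ consecutive sites, then $u_i(t)\to0$ for every $i$.*

The choice of coupling matters. In §6 we show that Theorem 3 is false in $\mathbb R^2$ for nearest-neighbour springs, and for springs of strength $|i-j|^{-s}$ with $2<s<3$ or $s>3$, however large $\kappa$ is.

For a single annealing process, convergence to the global minimum holds only in probability and needs logarithmically slow cooling; see [8, 12, 15, 17], and [22] for recent integral tests at the critical rate. Elastically coupled copies were proposed in [1] and analysed in [14, 20], with finitely many copies and with guarantees that again rest on slow cooling. Other particle methods reach the global minimum by comparing values of $U$ [5], or by letting the noise depend on the particle density [2]. We know of no earlier theorem giving almost sure global convergence for linearly coupled annealing diffusions in a general multi-well potential.

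The mechanism is nucleation and growth, familiar from bistable fronts [11], the Ising model [9] and spatially coupled codes [18]. Those theories rely on an order structure, which (1·2) lacks when $n\ge2$. Risler [19] treats gradient systems without order, but the state being invaded is a homogeneous equilibrium, whereas in Theorem 3 it is arbitrary. Takeuchi, Tanaka and Kasai [21] discuss vector systems with local coupling through a continuum approximation. Their argument takes the stationary profile to be an even function, which excludes the loops of §6.

The proof has three parts. In §2 we show that no equilibrium other than $0$ can border on a half-line of sites near $0$. The identity behind this is a complex form of the Hamiltonian identity of Cabré and Solà-Morales [4]. In §3 a bound on the flow of energy, of the kind introduced by Gallay and Slijepčević [13], shows that the chain is nearly in equilibrium at some time. By then the edge of the droplet must have moved far away. In §4 the noise creates droplets, and a comparison with oriented percolation, as in [3, 10], shows that it does not destroy them all.

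## 2. *The basic machinery: equilibria*

For $u=(u_i)_{i\in\mathbb Z}$ write

$$(Au)_i=\sum_{j\ne i}\frac{u_i-u_j}{(i-j)^2},\qquad D(u)_i=\kappa(Au)_i+\nabla U(u_i).$$

Put $K=2K_0+1$ and $\mathcal B=\{u:\sup_i|u_i|\le K\}$. This set is compact in the product topology.

For an integer $R\ge1$ let $w_i=R^2/(R^2+i^2)$ and $\|u\|_0^2=\sum_iw_i|u_i|^2$. Since $|w_j-w_i|=w_iw_j|i-j||i+j|/R^2$,

$$\sum_{j\ne i}\frac{|w_j-w_i|}{(i-j)^2}\le\frac{w_i}{R^2}\Big(\sum_jw_j+2\sum_{j\ne i}\frac{|j|w_j}{|i-j|}\Big)\le CR^{-3/4}w_i.\tag{2·1}$$

The last step uses Hölder's inequality and $\sum_j(|j|w_j)^4\le CR^5$.

By (2·1) and Cauchy–Schwarz, $A$ is bounded for $\|\cdot\|_0$, uniformly in $R$. So $D$ has a Lipschitz constant $\Gamma$ which serves for all these norms and for the supremum norm. Equation (1·2) therefore has a unique continuous solution in the Hilbert space $\{\|u\|_0<\infty\}$, and $\dot u=-D(u)$ generates a continuous flow $S_t$ there. On uniformly bounded sets of sequences the norm topology is the product topology.

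Let $f(s)=\min_{|e|=1}e\cdot\nabla U(se)$. This function is Lipschitz, vanishes at $0$, is positive on $(0,r]$, and satisfies $f(s)\ge\lambda s$ for $s\ge K_0$.

**LEMMA 1.** (a) *If $\dot\beta=-f(\beta)$ and $\sup_i|u_i|\le\beta(0)$, then $\sup_i|(S_tu)_i|\le\beta(t)$.*

(b) *If $R$ is large and $a\ge K_0$, the $\|\cdot\|_0$-distance from $S_tu$ to $\{v:\sup_i|v_i|\le a\}$ is at most $e^{-\lambda t/2}$ times the distance from $u$ to this set.*

*Proof.* For a positive $C^1$ function $b(t)$ put $v_i=(|u_i(t)|-b(t))^+$. Where $v_i>0$ we have $\dot v_i\le-\kappa(Av)_i-f(|u_i|)-\dot b$. Also $2v_i(Av)_i\ge(Av^2)_i$. The symmetry of $A$ and (2·1) give

$$\frac d{dt}\|v\|_0^2\le C\kappa R^{-3/4}\|v\|_0^2-2\sum_iw_iv_i\big(f(|u_i|)+\dot b\big).$$

For (a) take $b=\beta$, so that $v_i(f(|u_i|)+\dot b)\ge-Cv_i^2$, and apply Gronwall's lemma. For (b) take $b=a$, so that $v_if(|u_i|)\ge\lambda v_i^2$. ∎

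In particular $S_t$ preserves $\mathcal B$. If $0<\beta(0)\le r$, the bound in (a) decreases strictly to $0$.

For large $\kappa$ the operator $\kappa A$, viewed on the scale $\kappa$, is close to

$$\Lambda\zeta(x)=\int_0^\infty\frac{2\zeta(x)-\zeta(x+s)-\zeta(x-s)}{s^2}\,ds,$$

the Fourier multiplier with symbol $\pi|\xi|$.

**LEMMA 2.** *Let $\phi:\mathbb R\to\mathbb R^n$ be bounded and uniformly $\frac12$-Hölder, with*

$$\int\big(\phi\,\Lambda\zeta+\nabla U(\phi)\,\zeta\big)\,dx=0\quad\text{for all }\zeta\in C_c^\infty(\mathbb R).\tag{2·2}$$

*If $|\phi|\le r$ on $(-\infty,0)$, then $\phi\equiv0$.*

*Proof.* Let $P_z(x)=z/(\pi(x^2+z^2))$, and let $\Phi(\cdot,z)=P_z*\phi$ be the harmonic extension of $\phi$ to $z>0$. Since $\|\Lambda\zeta\|_{L^1}\le C(\|\zeta\|_{L^1}+\|\zeta''\|_{L^1})$, we may use translates of $P_z$ in (2·2). This gives

$$\pi\Phi_z=P_z*\nabla U(\phi).$$

As $\nabla U(\phi)$ is $\frac12$-Hölder, $|\nabla\Phi_z|\le Cz^{-1/2}$. By harmonicity the same bound holds for $\Phi_{xx}$. Hence $\nabla\Phi$ is continuous up to $z=0$, where $\pi\Phi_z=\nabla U(\phi)$. Since $\phi$ is bounded, we also get $|\nabla\Phi|\le C/(1+z)$.

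We first show that $a:=\limsup_{x\to-\infty}|\phi(x)|$ is zero. A suitable sequence of translates of $\phi$ converges locally uniformly to a solution $\psi$ of (2·2) with $|\psi|\le|\psi(0)|=a\le r$. If $\Psi$ is its extension, then $\psi(0)\cdot\Psi$ is maximal at the origin. Thus $\psi(0)\cdot\nabla U(\psi(0))=\pi\psi(0)\cdot\Psi_z(0,0)\le0$, and $a=0$ by (ii).

Now put $V(\cdot,z)=P_z*U(\phi)$, and consider the two holomorphic functions of $x+iz$

$$V_x-iV_z\qquad\text{and}\qquad\tfrac{i\pi}2\,(\Phi_x-i\Phi_z)\cdot(\Phi_x-i\Phi_z),$$

where the product is bilinear. Their real parts, $V_x$ and $\pi\Phi_x\cdot\Phi_z$, are bounded harmonic functions with the same continuous boundary values $(U(\phi))'$. Both holomorphic functions vanish as $z\to\infty$, so they are equal. Therefore

$$|\nabla V|\le\tfrac\pi2|\nabla\Phi|^2\le Cz^{-2}.$$

It follows that $V(x,z)$ has a limit $\bar V$ as $z\to\infty$, independent of $x$, and that

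$$|V(x,z)-\bar V|\le\frac\pi2\int_z^\infty|\nabla\Phi(x,s)|^2\,ds\le\frac Cz.\tag{2·3}$$

For fixed $z$ we have $V(x,z)\to0$ as $x\to-\infty$. Hence $|\bar V|\le C/z$ for all $z$, and $\bar V=0$.

By monotone convergence $\pi zV(0,z)\uparrow\int U(\phi)\,dx$, and (2·3) shows that this integral is finite. By uniform continuity and (i), $\phi(x)\to0$ as $x\to\pm\infty$. Then $z|\nabla\Phi(0,z)|\le C(P_z*|\phi|)(0)\to0$, so the first inequality in (2·3) gives $zV(0,z)\to0$. Thus $\int U(\phi)\,dx=0$, and $\phi\equiv0$. ∎

**LEMMA 3.** *There is $\kappa_0$ such that, for each $\kappa\ge\kappa_0$ and $\rho\in(0,r]$, there are an integer $\ell(\rho)$ and $\delta(\rho)>0$ with the following property. Suppose that $u\in\mathcal B$, that $|D(u)_j|\le\delta(\rho)$ for $|j-i|\le\ell(\rho)$, and that $|u_j|\le r$ at the $\ell(\rho)$ sites immediately to one side of $i$. Then $|u_i|\le\rho$.*

*Proof.* By compactness of $\mathcal B$, it suffices to prove that for large $\kappa$ the only $u\in\mathcal B$ with $D(u)=0$ and $|u_j|\le r$ on a half-line is $u=0$. If $|u_j|\le r$ everywhere, this follows from Lemma 1(a). So, after translation and reflection, suppose that along a sequence $\kappa\to\infty$ there are equilibria $u\in\mathcal B$ with $|u_j|\le r$ for $j<0$ and $|u_0|>r$.

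The operator $e^{-sA}$ is convolution with a probability distribution $p_s$. This is a mixture of convolution powers of the distribution proportional to $\min(1,j^{-2})$, so it is symmetric and unimodal. The symbol of $A$ on $[-\pi,\pi]$ is $\pi|\vartheta|-\vartheta^2/2\ge\pi|\vartheta|/2$. Hence

$$\sum_j|p_s(j+1)-p_s(j)|=2p_s(0)\le C/s.$$

Also $|(Au)_i|\le C/\kappa$, so $|(u-e^{-sA}u)_i|\le Cs/\kappa$. Thus $|u_i-u_j|\le C(s/\kappa+|i-j|/s)$ for all $s>0$, and so

$$|u_i-u_j|\le C(|i-j|/\kappa)^{1/2}.$$

A subsequence of the piecewise linear functions $\phi_\kappa$ with $\phi_\kappa(i/\kappa)=u_i$ therefore converges locally uniformly to a bounded $\frac12$-Hölder function $\phi$.

For $\zeta\in C_c^\infty$, the quantity $\kappa(A\zeta(\cdot/\kappa))_i$ is a Riemann sum for $\Lambda\zeta(x)$ at $x=i/\kappa$. These sums converge uniformly and are bounded by $C/(1+x^2)$. Multiply $D(u)_i=0$ by $\zeta(i/\kappa)/\kappa$, sum over $i$, use the symmetry of $A$ and let $\kappa\to\infty$. We obtain (2·2). But $|\phi|\le r$ on $(-\infty,0)$ and $|\phi(0)|\ge r$, contrary to Lemma 2. ∎

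From now on $\kappa\ge\kappa_0$ is fixed.

## 3. *Proof of Theorem* 3

In this section the constants $C$ do not depend on $R$. For $u\in\mathcal B$ define the mean energy and the dissipation on the scale $R$ by

$$E_R(u)=\frac1R\sum_iw_i\Big(U(u_i)+\frac\kappa4\sum_{j\ne i}\frac{|u_i-u_j|^2}{(i-j)^2}\Big),\qquad Q_R(u)=\|D(u)\|_0^2.$$

Both are continuous on $\mathcal B$. If $L\ge2$ and $|u_i|\le\rho$ for $|i|\le LR$, then

$$E_R(u)\le C(\rho^2+1/L).\tag{3·1}$$

Indeed, the bracket is always bounded, it is at most $C(\rho^2+1/L)$ for $|i|\le LR/2$, and the remaining sites have total weight at most $CR/L$.

The gradient of $RE_R$ with respect to $u_i$ is

$$w_iD(u)_i+\frac\kappa2\sum_{j\ne i}(w_j-w_i)\frac{u_i-u_j}{(i-j)^2}.$$

By (2·1), along the flow $u(t)=S_tu$ we have

$$R\,\frac{dE_R}{dt}\le-Q_R+CR^{-3/4}\sum_iw_i|D(u)_i|\le-\tfrac12Q_R+CR^{-1/2}.$$

Hence, for $s\le t$,

$$E_R(u(t))+\frac1{2R}\int_s^tQ_R(u(t'))\,dt'\le E_R(u(s))+C(t-s)R^{-3/2}.\tag{3·2}$$

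Put $\ell=\ell(r)$, $\;U_*=\min_{r\le|y|\le K}U(y)>0$ and $\theta=U_*/(5\ell)$.

**LEMMA 4.** *Given $\rho\in(0,r]$ and $L\ge2$, there is $\delta>0$ such that, for all large $R$, every $u\in\mathcal B$ with $E_R(u)\le2\theta$ and $Q_R(u)\le\delta$ satisfies $|u_i|\le\rho$ for $|i|\le LR$.*

*Proof.* The interval $[-R,R]$, on which $w_i\ge\frac12$, contains at least $R/\ell$ disjoint runs of $\ell$ sites. If each run had a site with $|u_i|>r$, then $E_R(u)\ge U_*/(2\ell)>2\theta$. So $|u_i|\le r$ throughout some run.

For $|j|\le3LR$ we have $|D(u)_j|^2\le(1+9L^2)\delta$. Choose $\delta$ to make this at most $\min(\delta(r),\delta(\rho))^2$. Lemma 3, with tolerance $r$, extends the run one site at a time until it covers $[-2LR,2LR]$. A second application, with tolerance $\rho$, finishes the proof. ∎

**LEMMA 5.** *Given $\theta'>0$, there is a positive integer $M$ such that, for all large $R$, every $u\in\mathcal B$ with $E_R(u)\le\theta$ satisfies*

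$$E_R(S_tu)\le\theta'\quad\text{for }MR\le t\le R^{5/4}.$$

*Proof.* Choose $\rho$ and $L$ so that the right side of (3·1) is at most $\theta'/2$. Take $\delta$ from Lemma 4, and $M\ge4\theta/\delta$. For large $R$ the last term of (3·2) is at most $\min(\theta,\theta'/2)$ on the time interval $[0,R^{5/4}]$. So $E_R\le2\theta$ on this interval, and $\int_0^{MR}Q_R\,dt\le4\theta R$.

At some time $t_1\le MR$ we therefore have $Q_R\le\delta$. Lemma 4 and (3·1) give $E_R(u(t_1))\le\theta'/2$. Now apply (3·2) from time $t_1$. ∎

Let $M_0$ be the value of $M$ for $\theta'=\theta/6$.

**LEMMA 6.** *For every sufficiently large $R$ and each $i$, $\;(S_tu)_i\to0$ uniformly over $u\in\mathcal B$ with $E_R(u)\le\theta$.*

*Proof.* Fix $\rho\in(0,r]$. There is an integer $\ell_1$ such that, for $v\in\mathcal B$,

$$|v_j|\le\rho\ \text{ for }|j-i|\le\ell_1\quad\Longrightarrow\quad|(S_sv)_i|\le\rho\ \text{ for }1\le s\le2.\tag{3·3}$$

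Otherwise compactness would give $v$ and $s\ge1$ with $\sup_j|v_j|\le\rho\le|(S_sv)_i|$, contrary to Lemma 1(a). Take $\delta$ from Lemma 4 for this $\rho$ and $L=2$, and put $\theta'=\min(\theta,\delta/(16\ell_1))$.

Let $R_p=2^pR$. Since $E_{2R}\le2E_R$, Lemma 5 and induction show that $E_{R_p}\le\theta$ at time $M_0(R_p-R)$. By Lemma 5 again, for large $p$,

$$E_{R_p}(u(s))\le\theta'\quad\text{for }(M_0+M)R_p\le s\le R_p^{5/4},$$

where $M$ corresponds to $\theta'$. Given a large $t$, choose $R'=R_p$ in $[t^{5/6},2t^{5/6}]$. Then $E_{R'}(u(s))\le\theta'$ for all $s\in[t-R',t]$.

By (3·2), the integral of $Q_{R'}$ over $[t-R'/(2\ell_1),\,t-R'/(4\ell_1)]$ is at most $4\theta'R'$. So $Q_{R'}\le16\ell_1\theta'\le\delta$ at some time $t_1$ in this interval. By Lemma 4, $|u_j(t_1)|\le\rho$ for $|j|\le2R'$.

Divide $[t_1,t]$ into at most $R'/(2\ell_1)$ steps with lengths in $[1,2]$, and apply (3·3) at each step. We obtain $|u_j(t)|\le\rho$ for $|j|\le R'$. How large $t$ had to be did not depend on $u$. ∎

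To prove Theorem 3, fix $R$ as in Lemma 6. By Lemma 1(a) and (3·1), there is a time $T$ such that $S_Tu\in\mathcal B$ whenever $\sup_i|u_i|\le K_1$, and such that $E_R(S_Tu)\le\theta/2$ if in addition $\sup_i|u_i|\le r$. By compactness and continuity, $E_R(S_Tu)\le\theta$ still holds if $|u_i|\le r$ only on a sufficiently long interval about $0$. Lemma 6 and translation invariance complete the proof. ∎

## 4. *Proof of the 'if' part of Theorem* 1, *and of Theorem* 2

We treat the infinite chain ($N=\infty$) and the rings together, and prove (1·3) for $t\le N/4$. By enlarging $C$ we may assume that $t$ and $N$ are large. Our estimates use the initial state only through $K_1$, so it is enough to consider $i=0$.

Fix $R$ so large that Lemma 1(b), Lemma 5 with $\theta'=\theta/6$, and Lemma 6 all apply, and that $\tau:=M_0R$ satisfies $e^{-\lambda\tau/2}\le\frac14$ and $\tau\le R^{5/4}$. Constants may now depend on $R$.

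For $k\in\mathbb Z$, let $\|\cdot\|_k$ and $E^k$ denote $\|\cdot\|_0$ and $E_R$ with the weight centred at $kR$. Since $w_{i\pm R}\le3w_i$,

$$\|u\|_{k\pm1}^2\le3\|u\|_k^2,\qquad E^{k\pm1}\le3E^k.$$

Let $\Pi$ be the sitewise radial projection onto $\mathcal B$, which is a contraction for each of these norms. Put $\Delta_k(u)=\|u-\Pi u\|_k$.

We measure the noise by

$$\xi_i(s,s')=\sup_{s\le t\le s'}\Big|\int_s^t\epsilon^T\,dW^i\Big|.$$

For any sequence $v$ and $s\le t\le s'$, Gronwall's lemma gives

$$\|Y_t-S_{t-s}v\|_k\le e^{\Gamma(t-s)}\big(\|Y_s-v\|_k+\|\xi(s,s')\|_k\big).\tag{4·1}$$

On a ring the same holds in the supremum norm. Taking $v=0$, we see that for $h\le1$ and $X_i=\int_s^{s+h}\epsilon^T\,dW^i$,

$$\|Y_{s+h}-Y_s-X\|_k\le\Gamma e^\Gamma h\big(\|Y_s\|_k+\|\xi(s,s+h)\|_k\big).\tag{4·2}$$

Each coordinate of $\int_s^t\epsilon^T\,dW^i$ is a deterministically time-changed Brownian motion. So, with $\sigma=(s'-s)\|\epsilon(s)\|^2$ and a constant $C_0=C_0(n)$, we have $\mathbb E\exp\{\xi_i(s,s')^2/(C_0\sigma)\}\le2$.

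Call a finite set $\Sigma\subset\mathbb Z$ *admissible* if $R\operatorname{diam}\Sigma\le N/2$. For such a set, $\sum_{k\in\Sigma}\|\xi\|_k^2$ is a linear combination of the independent variables $\xi_i^2$, with $i$ taken modulo $N$. Each coefficient is at most $a:=\sum_jw_j$, and the coefficients add up to $a|\Sigma|$. By Jensen's inequality, with $C_1=aC_0$,

$$\mathbb E\exp\Big\{\frac1{C_1\sigma}\sum_{k\in\Sigma}\|\xi(s,s')\|_k^2\Big\}\le2^{|\Sigma|}.\tag{4·3}$$

*Growth.* Given $\eta>0$, say that $k$ is *good* at time $t$ if $E^k(\Pi Y_t)\le\theta$ and $\Delta_k(Y_t)\le\eta$.

**LEMMA 7.** *For every sufficiently small $\eta$ there is $\eta'>0$ such that, if $k$ is good at time $t$ and $\|\xi(t,t+\tau)\|_k\le\eta'$, then $k-1$ and $k+1$ are good at time $t+\tau$.*

*Proof.* Put $\eta'=e^{-\Gamma\tau}\eta/4$. By Lemma 5, $E^k(S_\tau\Pi Y_t)\le\theta/6$. By (4·1), $\|\Pi Y_{t+\tau}-S_\tau\Pi Y_t\|_k\le2\eta e^{\Gamma\tau}$. Since $E^k$ is uniformly continuous on $\mathcal B$, it follows for small $\eta$ that $E^k(\Pi Y_{t+\tau})\le\theta/3$.

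By Lemma 1(b), and (4·1) with $v=Y_t$, we have $\Delta_k(Y_{t+\tau})\le\eta/4+\eta/4$. Passing from $k$ to $k\pm1$ multiplies these two bounds by at most $3$ and $\sqrt3$ respectively. ∎

Fix $\rho>0$. By Lemma 6, choose $T$ such that $|(S_sv)_0|\le\rho/2$ whenever $s\ge T$, $v\in\mathcal B$ and $E^0(v)\le\theta$. Then fix $\eta$ and $\eta'$ as in Lemma 7, with

$$2\eta e^{\Gamma(T+\tau+1)}\le\rho/2.\tag{4·4}$$

*Nucleation.* Let $\Delta_k^*(u)$ be the $\|\cdot\|_k$-distance from $u$ to $\{v:\sup_i|v_i|\le K_0\}$, and put $\mu=e^{-\lambda/2}$. By Lemma 1(b) and (4·1),

$$\Delta^*_k(Y_{p+1})\le\mu\Delta^*_k(Y_p)+e^\Gamma\|\xi(p,p+1)\|_k.$$

Iterating and using Cauchy–Schwarz, we get for integers $m\ge0$

$$Z_k(m):=\Delta^*_k(Y_m)^2+\|\xi(m,m+1)\|_k^2\le C\mu^m+C\sum_{p=0}^m\mu^{m-p}\|\xi(p,p+1)\|_k^2.\tag{4·5}$$

In particular $\mathbb EZ_k(m)\to0$.

Let $\sigma_m=\max_{p\le m}\mu^{(m-p)/2}\|\epsilon(p)\|^2$, which tends to $0$. By (4·3), Jensen's inequality and independence in $p$, every admissible $\Sigma$ satisfies

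$$\mathbb E\exp\Big\{c\sigma_m^{-1}\sum_{k\in\Sigma}\big(Z_k(m)-C\mu^m\big)\Big\}\le e^{C|\Sigma|}.$$

So for each $\gamma>0$ and all large $m$, uniformly in $\Sigma$,

$$\mathbb P\Big(\sum_{k\in\Sigma}Z_k(m)\ge\tfrac12\gamma^2|\Sigma|\Big)\le e^{-|\Sigma|}.\tag{4·6}$$

**LEMMA 8.** *For every sufficiently large integer $m$ there are $t_0\in(m,m+1]$ and $c>0$ such that, for all admissible $\Sigma$,*

$$\mathbb P(\text{no }k\in\Sigma\text{ is good at time }t_0)\le2e^{-c|\Sigma|}.$$

*Proof.* By (3·1), choose an integer $L$ and $\gamma_1\in(0,1]$ such that $E^k(z)\le\theta/2$ for every $z\in\mathcal B$ with $|z_i|\le\gamma_1$ on $\mathcal I_k:=\{i:|i-kR|\le LR\}$. We may assume $N>4LR$. Let $\gamma,h\in(0,1)$ be small constants, to be chosen independently of $m$. Put

$$t_0=m+h,\qquad X_i=\int_m^{t_0}\epsilon^T\,dW^i,\qquad\xi_i=\xi_i(m,t_0).$$

Call a site *wild* if $\xi_i>K_0+1$. Let $\xi^*_i$ equal $\xi_i$ at wild sites and $0$ elsewhere. Call $k$ *calm* if $\Delta^*_k(Y_m)\le\gamma$ and $\|\xi^*\|_k\le\gamma$. If $\gamma^2<1/(1+L^2)$ and $k$ is calm, then $\mathcal I_k$ contains no wild site.

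Let $x_i$ be the radial projection of $Y^i_m$ onto the ball of radius $K_0$. Put $z_i=x_i$ at wild sites and $z_i=x_i+X_i$ elsewhere, so that $z\in\mathcal B$. If $k$ is calm, then $\|Y_m\|_k$ and $\|\xi\|_k$ are bounded by a constant, and (4·2) gives

$$\|Y_{t_0}-z\|_k\le2\gamma+Ch.$$

Fix $\gamma$ and $h$ so small that this bound is at most $\eta$ and forces $|E^k(\Pi Y_{t_0})-E^k(z)|\le\theta/2$. A calm $k$ is then good at time $t_0$ provided that $|x_i+X_i|\le\gamma_1$ for all $i\in\mathcal I_k$.

Condition on the past up to time $m$ and on $\xi^*$. This determines which $k$ are calm, and leaves the noises on $[m,t_0]$ at distinct sites (modulo $N$) independent. At a site which is not wild, the event $|x_i+X_i|\le\gamma_1$ has conditional probability at least

$$p_0:=\inf_{|x|\le K_0}\mathbb P\Big(\sup_{m\le t\le t_0}\Big|\int_m^t\epsilon^T\,dW^i+\frac{t-m}h\,x\Big|\le\gamma_1\Big).$$

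Since $\epsilon$ is continuous and of rank $n$, the Cameron–Martin theorem gives $p_0>0$.

If at least half of $\Sigma$ is calm, we can select at least $|\Sigma|/(4L+2)$ calm indices whose intervals $\mathcal I_k$ are disjoint modulo $N$. The conditional probability that none of them is good is at most $(1-p_0^{2LR+1})^{|\Sigma|/(4L+2)}$. If fewer than half are calm, the event in (4·6) occurs. ∎

*Percolation.* Put

$$q(t)=2\exp\{-\eta'^2/(C_1\tau\|\epsilon(t)\|^2)\}.$$

Fix $m$ as in Lemma 8, so large that $5q(m)^{1/8}\le\frac12$. For $p\ge0$ let $t_p=t_0+p\tau$. For integers $k$ and $p\ge0$, call the pair $(k,p)$ *open* if $\|\xi(t_p,t_{p+1})\|_k\le\eta'$, and *closed* otherwise.

Consider $j$ distinct pairs, all with $t_p\ge s$, such that the indices $k$ occurring with each $p$ form an admissible set. By (4·3) and independence in time,

$$\mathbb P(\text{all }j\text{ pairs are closed})\le q(s)^j.\tag{4·7}$$

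Let $\nu\le N/(4R)$ be a positive integer. Identify the point $(a,b)\in\mathbb Z_+^2$, where $1\le a+b\le\nu$, with the pair $(a-b,\nu-a-b)$. Let $\mathcal C$ consist of the origin and the points which can be reached from it by upward and rightward steps through open points. Put

$$G=\{a-b:(a,b)\in\mathcal C,\ a+b=\nu\}.$$

By Lemma 7, if some $k\in G$ is good at time $t_0$, then $0$ is good at time $t_\nu$. The set $G$ is admissible, and is independent of the past up to time $t_0$.

We estimate $|G|$ by the contour method of [10]. Take the union of the unit squares centred on $\mathcal C$. Its outer boundary is a closed lattice path through $(-\frac12,-\frac12)$, of some length $l\ge4$, and there are at most $3^l$ such paths. Exactly $l/2$ of its edges have outward normal pointing up or to the right. At most $2|G|$ of these belong to points on the diagonal $a+b=\nu$. Each of the others has a closed point just outside it, and a closed point accounts for at most two of them. So at least $l/4-|G|$ of these outside points are closed, and they all satisfy $a+b\le l$.

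If $G$ is non-empty then $l\ge2\nu$. Hence $|G|<\nu/4$ always implies $|G|\le l/8$. In that case at least $l/8$ points are closed, among at most $l/2$ points determined by the path. By (4·7), and since $3\sqrt2<5$,

$$\mathbb P(|G|<\nu/4)\le\sum_{l\ge4}\big(5\,q(t_{(\nu-l)^+})^{1/8}\big)^l\le5\,q(t_{3\nu/4})^{1/8}+2^{1-\nu/4}.$$

Here we have split the sum at $l=\nu/4$. Together with Lemma 8, this gives

$$\mathbb P(0\text{ is not good at time }t_\nu)\le Ce^{-c\nu}+C\exp\{-c\|\epsilon(3t_\nu/4)\|^{-2}\}.\tag{4·8}$$

Given a large $t\le N/4$, let $\nu$ be the largest integer with $t_\nu\le t-T$. Then $\nu\le N/(4R)$, $\;\nu\ge ct$ and $3t_\nu/4\ge t/2$. Suppose that $0$ is good at time $t_\nu$ and that $\|\xi(t_\nu,t+1)\|_0\le\eta$. Then (4·1) with $v=\Pi Y_{t_\nu}$, together with (4·4) and the choice of $T$, gives $|Y^0_s|\le\rho$ for $t\le s\le t+1$. The estimates (4·8) and (4·3) now yield (1·3).

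This proves Theorem 1(a). Under (1·1), the right side of (1·3) is summable over integer $t$ for each $\rho$. The Borel–Cantelli lemma gives the 'if' part of (b). ∎

*Proof of Theorem* 2. Let $\beta_1$ be the time-one map of $\dot\beta=-f(\beta)$. It is continuous and increasing, and $\beta_1(a)<a$ for $0<a\le r$. Put $y_p=\max_i|Y^i_p|$ and $x_p=\max_i\xi_i(p,p+1)$. Lemma 1(a), and (4·1) in the supremum norm, give

$$y_{p+1}\le\beta_1(y_p)+e^\Gamma x_p.$$

By (1·1) and the Borel–Cantelli lemma, $x_p\to0$ almost surely.

Let $m_1=\lfloor N/4\rfloor$. Suppose that $y_{m_1}\le r$ and that $e^\Gamma x_p\le r-\beta_1(r)$ for all $p\ge m_1$. Then $y_p\le r$ for all $p\ge m_1$, and $y^*=\limsup y_p$ satisfies $y^*\le\beta_1(y^*)$. Hence $y^*=0$, and (4·1) extends the convergence to all real times.

By (1·3) with $\rho=r$, our supposition fails with probability at most

$$CNe^{-cm_1}+CN\exp\{-c\|\epsilon(m_1/2)\|^{-2}\}+2N\sum_{p\ge m_1}\exp\{-c\|\epsilon(p)\|^{-2}\}.$$

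Since $\|\epsilon\|$ is non-increasing, the stated bound follows. ∎

## 5. *Proof of the 'only if' part of Theorem* 1

Suppose that $I(c_0)=\infty$, and put $g_m=\exp\{-c_0\|\epsilon(m)\|^{-2}\}$. Then $g_m\to0$ and $\sum g_m=\infty$. Once more it is enough to consider $i=0$. For a small $h\in(0,1)$, let

$$a=(c_0h/n)^{1/2},\qquad X=\int_m^{m+h}\epsilon^T\,dW^0,\qquad\xi_j=\xi_j(m,m+h).$$

Some coordinate of the Gaussian vector $X$ has variance at least $h\|\epsilon(m+1)\|^2/n$. Hence $\mathbb P(|X|\ge a)\ge c_1g_{m+1}$, with an absolute constant $c_1>0$. If $h\le1/(2C_0c_0)$, then $\mathbb P(\xi_0>1)\le2g_m^2$.

Define

$$B_m=\Big\{|X|\ge a,\ \ \xi_0\le1,\ \ \sum_{j\ne0}w_j\xi_j^2\le1\Big\}.$$

The last condition is independent of the first two, and its probability tends to $1$. So $b_m:=\mathbb P(B_m)\ge\frac12(c_1g_{m+1}-2g_m^2)$ for large $m$, and $\sum b_m=\infty$.

Let $A_m=\{\Delta^*_0(Y_m)\le1\}$. By (4·5), $\mathbb P(A_m)\to1$. Thus

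$$\sum_{m\le\nu}b_m1_{A_m}\Big/\sum_{m\le\nu}b_m\to1\quad\text{in }L^1,$$

which forces $\sum b_m1_{A_m}=\infty$ almost surely. Since $B_m$ is independent of the past up to time $m$, Lévy's conditional Borel–Cantelli lemma shows that $A_m\cap B_m$ occurs infinitely often, almost surely.

On $A_m\cap B_m$, (4·2) gives

$$|Y^0_{m+h}-Y^0_m|\ge(c_0h/n)^{1/2}-Ch,$$

with $C$ independent of $m$ and $h$. For small $h$ the right side is a positive constant. Hence $Y^0$ almost surely fails to converge. ∎

## 6. *Some concluding remarks*

With springs of shorter range, the chain can be caught in a loop around a hill of the potential. A similar obstruction is known for path-integral Monte Carlo methods [16].

**PROPOSITION.** *Replace $(i-j)^{-2}$ by a symmetric, non-negative, summable kernel $J(i-j)$ such that $\sum_jJ(j)(1-\cos j\vartheta)$ is comparable to $|\vartheta|^\alpha$ on $[-\pi,\pi]$, where $1<\alpha\le2$. There is a potential on $\mathbb R^2$ satisfying* (i)–(iii) *such that, for every $\kappa\ge1$, some finitely supported initial state bounded by $2$ gives a noiseless solution with $|u_0(t)|>1$ for all $t$.*

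This covers nearest-neighbour springs, and $J(j)=|j|^{-s}$ for $2<s<3$ or $s>3$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and let $A$ now denote the operator with kernel $J$. Take a smooth real function $\psi$ supported in $\{|y-1|\le\frac12\}$, with $\psi(1)=1$ and $\psi(\bar y)=\psi(y)$. Put

$$U(y)=|y|^2+B\psi(y)^2,\qquad L=\kappa^{1/\alpha}.$$

Start from $u_j=1+e^{i\pi j/L}$ for $|j|\le L$, and $u_j=0$ otherwise. Then $\psi(u_j)=0$, $\;\sum|u_j|^2\le CL$ and $\sum|u_{j+1}-u_j|^2\le C/L$. Parseval's identity and Hölder's inequality give $\langle u,Au\rangle\le CL^{1-\alpha}$. So the energy

$$H(u)=\sum_jU(u_j)+\frac\kappa2\langle u,Au\rangle$$

is initially at most $CL$, with $C$ independent of $B$ and $\kappa$.

The flow decreases $H$ and preserves the symmetry $u_{-j}=\bar u_j$. Thus $u_0(t)$ is real, and it starts at $2$. Suppose that it reaches $1$, and put $v_j=\psi(u_j)$ at that time. Then $v_0=1$ and $\kappa\langle v,Av\rangle+B\sum v_j^2\le CH\le CL$. By Fourier inversion and Cauchy–Schwarz,

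$$1=v_0^2\le CL\int_{\mathbb R}\frac{d\vartheta}{\kappa|\vartheta|^\alpha+B}=C'B^{1/\alpha-1}.$$

This is false for large $B$. ∎

The Proposition concerns Theorem 3. We expect Theorem 1 to fail for these couplings too, but have not proved it. We have also left aside couplings which decay more slowly than $|i-j|^{-2}$, and potentials with several global minima, for which the last step of Lemma 2 breaks down.

The threshold $\kappa_0$ comes from a compactness argument and is not explicit. The probability of nucleation at a given place may be extremely small, and we make no claim that the ring is a more efficient algorithm than independent runs followed by a comparison of their values.

Finally, the noise was needed only to create a droplet, and a random start does this equally well. Suppose that the initial positions are independent, identically distributed and bounded, and lie within distance $r$ of the global minimum with probability $p>0$. Under (i)–(iii) and for $\kappa\ge\kappa_0$, Theorem 3 shows that the noiseless gradient flow converges to the global minimum almost surely on the infinite chain. On the ring it does so with probability at least $1-(1-p^{\ell_0})^{\lfloor N/\ell_0\rfloor}$.

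## REFERENCES

[1] C. Baldassi, C. Borgs, J. T. Chayes, A. Ingrosso, C. Lucibello, L. Saglietti and R. Zecchina. Unreasonable effectiveness of learning neural networks: from accessible states and robust ensembles to basic algorithmic schemes. *Proc. Nat. Acad. Sci. USA* **113** (2016), E7655–E7662.

[2] J. Bolte, L. Miclo and S. Villeneuve. Swarm gradient dynamics for global optimization: the mean-field limit case. *Math. Program.* **205** (2024), 661–701.

[3] M. Bramson and R. Durrett. A simple proof of the stability criterion of Gray and Griffeath. *Probab. Theory Related Fields* **80** (1988), 293–298.

[4] X. Cabré and J. Solà-Morales. Layer solutions in a half-space for boundary reactions. *Comm. Pure Appl. Math.* **58** (2005), 1678–1732.

[5] J. A. Carrillo, Y.-P. Choi, C. Totzeck and O. Tse. An analytical framework for consensus-based global optimization method. *Math. Models Methods Appl. Sci.* **28** (2018), 1037–1066.

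[6] T. Chan. On multi-dimensional annealing problems. *Math. Proc. Cambridge Philos. Soc.* **105** (1989), 177–184.

[7] T. Chan and D. Williams. An excursion approach to an annealing problem. *Math. Proc. Cambridge Philos. Soc.* **105** (1989), 169–176.

[8] T.-S. Chiang, C.-R. Hwang and S.-J. Sheu. Diffusion for global optimization in $\mathbb R^n$. *SIAM J. Control Optim.* **25** (1987), 737–753.

[9] P. Dehghanpour and R. H. Schonmann. Metropolis dynamics relaxation via nucleation and growth. *Comm. Math. Phys.* **188** (1997), 89–119.

[10] R. Durrett. Oriented percolation in two dimensions. *Ann. Probab.* **12** (1984), 999–1040.

[11] P. C. Fife and J. B. McLeod. The approach of solutions of nonlinear diffusion equations to travelling front solutions. *Arch. Rational Mech. Anal.* **65** (1977), 335–361.

[12] N. Fournier and C. Tardif. On the simulated annealing in $\mathbb R^d$. *J. Funct. Anal.* **281** (2021), 109086.

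[13] Th. Gallay and S. Slijepčević. Energy flow in formally gradient partial differential equations on unbounded domains. *J. Dynam. Differential Equations* **13** (2001), 757–789.

[14] V. Gripon, M. Löwe and F. Vermet. Some remarks on replicated simulated annealing. arXiv:2009.14702.

[15] B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.* **13** (1988), 311–329.

[16] M. B. Hastings. Obstructions to classically simulating the quantum adiabatic algorithm (with an appendix by M. H. Freedman). *Quantum Inf. Comput.* **13** (2013), 1038–1076.

[17] R. A. Holley, S. Kusuoka and D. W. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* **83** (1989), 333–347.

[18] S. Kudekar, T. Richardson and R. Urbanke. Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. *IEEE Trans. Inform. Theory* **57** (2011), 803–834.

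[19] E. Risler. Global convergence toward traveling fronts in nonlinear parabolic systems with a gradient structure. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **25** (2008), 381–424.

[20] B. Swenson, S. Kar, H. V. Poor and J. M. F. Moura. Annealing for distributed global optimization. arXiv:1903.07258.

[21] K. Takeuchi, T. Tanaka and K. Kasai. A potential theory of general spatially-coupled systems via a continuum approximation. arXiv:1301.5728.

[22] Y. Wang and L. Zhu. Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186.
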